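\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\begin{document}

\title[Sharp rates for overparametrized interpolation]{Sharp rates for overparametrized polynomial interpolation without a sign condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{41A05, 41A10, 41A25}
\keywords{Overparametrization, polynomial interpolation, $\ell^1$-minimization, Wiener algebra, Blaschke product}

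\begin{abstract}
Wein and Wojtowytsch proved that interpolating polynomials with $\ell^1$-minimal monomial coefficients approximate power series with non-negative coefficients, in the limit of infinite degree. We remove the sign condition, replace the limit by an explicit degree, and improve each of their three rates. For data with spacing at most $1/N$, the $L^1$-rate $N^{-1}$ becomes $(2N\log N)^{-1}$, the uniform rate $N^{-m}$ becomes $(2N\log N)^{-m}$, and the interior rate becomes exponential. For equidistant data, the two leading constants and the exponent are optimal, and the coefficient norm stabilizes at degree $(2+o(1))N\log N$.
\end{abstract}

\maketitle

\section{Introduction}

A model with more parameters than data points can fit the data in many ways, and its quality depends on the rule which selects one fit. Polynomial interpolation is a simple setting in which such rules can be analyzed. Here we select, among all polynomials of degree at most $d$ which agree with a target function $f$ at $n+1$ points, one whose monomial coefficients have the least $\ell^1$-norm.

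This rule was studied by Wein and Wojtowytsch \cite{WW}. Suppose that the points $0=x_0<\dots<x_n=1$ have spacing below $1/N$ (in their notation, $N=n/K$) and that $f(x)=\sum_k a_kx^k$ has summable \emph{non-negative} coefficients. Their main result \cite[Theorem 2.1]{WW} bounds the error of all minimum norm interpolants, in the limit $d\to\infty$, by
\begin{equation}\label{eq old}
\frac{f(1)-f(0)}{N}\ \text{ in }L^1(0,1),\qquad
\frac{2f^{(m)}(1)}{N^m}\ \text{ in }L^\infty(0,1),\qquad
\frac{2\,m!\,f(1)}{(1-\zeta)^{m+1}N^m}\ \text{ in }L^\infty(0,\zeta),
\end{equation}
where $m\le n$ and $\zeta=x_j<1$ with $j\ge m$. There is a version for symmetric data in $[-1,1]$. The proof uses that all derivatives of the target and of the interpolant are non-negative. For arbitrary signs, they obtain subsequential convergence inside the unit disk without a rate, and they suggest on numerical evidence that error bounds up to the boundary need the sign condition \cite[Sections 2.4 and 2.5]{WW}. We therefore ask: \emph{Do the signs matter? What are the true rates, and how large a degree is needed to reach them?}

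Our answers are the following.
\begin{enumerate}
\item No sign condition is needed. For every $a\in\ell^1$, the coefficients of the interpolants converge to $a$ in $\ell^1$, so the interpolants converge uniformly on the closed unit disk.
\item The rates in \eqref{eq old} improve to $(2N\log N)^{-1}$, $(2N\log N)^{-m}$ and an explicit exponential rate. These cannot be improved further, even for non-negative coefficients.
\item The degree can be chosen independently of $f$. For equidistant points, $d\ge(2+\eps)n\log n$ suffices, whereas for $d\le(2-\eps)n\log n$ the coefficients can be superpolynomially large.
\end{enumerate}

The logarithm has a simple source. The error is holomorphic in the unit disk and vanishes on the data, so it is divisible by the Blaschke product $B$ with zeros $x_0,\dots,x_{n-1}$. Close to $1$, this product resembles $x^D$ with $D=B'(1)$, and $D\sim 2n\log n$ for equidistant points. Only coefficients of index about $D$ or larger can then produce a visible error on $[0,1]$. The main difficulty is to show that a minimizer does not move mass to such indices, although its signs are unknown. We prove this by testing against smoothed copies of the solution of the dual linear program at many scales.

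Section \ref{section main} contains the main theorem and its proof, and Section \ref{section optimality} the matching lower bounds. We point out two limitations. Our estimates with sharp constants concern fixed $m$ and large $N$, while \eqref{eq old} is explicit for all $m\le n$. Also, targets whose coefficients are not summable, such as the Runge function, are not covered.

\subsection{Minimum norm recovery and exponential sums}

Apart from \cite{WW}, the closest work we know is by Adcock \cite{Adcock}, who analyzes $\ell^1$-minimal interpolation of deterministic data with a truncation degree independent of the target. That analysis concerns orthonormal bases and growing weights, rather than unweighted monomials.

Several of our tools are classical. Lemma \ref{lemma coefficients} uses the null space argument of compressed sensing \cite{CDD}. Blaschke products describe the optimal recovery of bounded analytic functions from point values \cite{Osipenko}. Contour integrals of their reciprocals are standard for M\"untz polynomials, see \cite{Newman,BE}. Lemmas \ref{lemma degree} and \ref{lemma bernstein} are an infinite-finite range inequality and a Bernstein inequality for exponential sums in a discrete variable; for other inequalities of these types, see \cite{BE,Erdelyi}. Dual certificates are used to localize $\ell^1$-minimizers in super-resolution \cite{ACG}, and the iteration in Lemma \ref{lemma tail} is modeled on Widman's hole-filling technique \cite{Widman}. The proofs below rely only on linear programming duality and elementary complex analysis.

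\subsection{Notation}

We write $[j:k]=\{j,\dots,k\}$ and $0^0=1$. The Wiener algebra $A$ consists of the series $h(z)=\sum_{k\ge0}h_kz^k$ with real coefficients and $\|h\|:=\sum_k|h_k|<\infty$. This norm is submultiplicative and dominates $|h|$ on the closed unit disk. Finite coefficient vectors are extended by zero. For sequences, $\Delta g(k)=g(k+1)-g(k)$. The letters $c,C$ denote positive absolute constants which may change between lines.

\section{Monomial Basis Regularization with Arbitrary Signs}\label{section main}

We consider data points such that
\begin{equation}\label{eq mesh}
0\le x_0<\dots<x_n=1,\qquad x_i-x_{i-1}\le\frac1N\quad\text{for }i\in[0:n],\qquad x_{-1}:=0,
\end{equation}
where $N\ge30$ is a real number. For $f(z)=\sum_ka_kz^k\in A$ and $d\ge n$, let $P_b(z)=\sum_{k=0}^db_kz^k$ and
\[
\F_d=\big\{b\in\R^{d+1}:P_b(x_i)=f(x_i)\text{ for }i\in[0:n]\big\},\qquad \M_d=\argmin_{b\in\F_d}\|b\|_1.
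\]
The target enters our estimates through
\[
\tau(s)=\sum_{k\ge s}|a_k|,\qquad M_m=\sum_{k\ge m}k(k-1)\cdots(k-m+1)\,|a_k|.
\]
If all $a_k\ge0$, then $\tau(s)\le f(1)-f(0)$ for $s>0$ and $M_m=f^{(m)}(1)$. Finally, set
\[
D=\sum_{i=0}^{n-1}\frac{1+x_i}{1-x_i}\ge n,\qquad U(x)=-x\log x-\frac{1-x^2}{x}\log(1-x)\ge 1-x^2,
\]
with $U(0)=1$ and $U(1)=0$.

\begin{theorem}\label{main theorem}
There is an absolute constant $C_0$ such that, for all data as in \eqref{eq mesh}, $f\in A$, $d\ge C_0D$ and $b\in\M_d$,
\begin{enumerate}
\item $\|a-b\|_1\le6\,\tau(N/10)$,
\item $|f(x)-P_b(x)|\le66\,N\,\tau(N/10)\,e^{-NU(x)}$ for all $x\in[0,1]$.
\end{enumerate}
For $\eps>0$ and $m\ge1$, there are $C_\eps$ and $N_0=N_0(\eps,m)$ such that, if $N\ge N_0$ and $d\ge C_\eps D$, then also
\begin{enumerate}\setcounter{enumi}{2}
\item $\displaystyle\|f-P_b\|_{L^1(0,1)}\le(1+\eps)\,\frac{\tau(N/10)}{2N\log N}$,
\item $\displaystyle\|f-P_b\|_{L^\infty(0,1)}\le(1+\eps)\,\frac{M_m}{(2N\log N)^m}$.
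\end{enumerate}
If $x_i=i/n$ and $N=n\ge N_0$, all four estimates hold for every $d\ge(2+\eps)\,n\log n$.

The estimates extend to balanced data, i.e.\ finite sets $\X=-\X\subset[-1,1]$ with $1\in\X$ and spacing at most $1/N$, where $N\ge60$. In this case $D$ is computed from $\X\cap[0,1)$, and (2)--(4) hold for both $(f-P_b)(x)$ and $(f-P_b)(-x)$.
\end{theorem}

Estimates (3), (4) and (2) improve the three bounds in \eqref{eq old}, in this order. For instance, (2) bounds the error on $[0,\zeta]$ by $66N\|f\|e^{-N(1-\zeta^2)}$. No separation of the points is assumed. We have $D=2n\sum_{j=1}^nj^{-1}-n$ for equidistant points and $D\le Cn^2$ for Chebyshev points. Estimate (1) has the following immediate consequence.

\begin{corollary}[Uniform convergence]\label{corollary uniform}
For every $f\in A$, the interpolants of degree $d\ge C_0D$ converge to $f$ uniformly on the closed unit disk as $N\to\infty$. If the radius of convergence of $f$ exceeds $\rho>1$, the error is $O(\rho^{-N/10})$. Polynomials of degree less than $N/10$ are recovered exactly.
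\end{corollary}

In particular, consider $\sin(3x)/(3x)$, for which boundary oscillations with 15 data points are reported in \cite[Figure 4]{WW}. As balanced data is refined, the error on $[-1,1]$ decays faster than any exponential in $N$, uniformly in $d\ge C_0D$.

In the proofs, we use the notation
\[
\Z=\{h\in A:h(x_i)=0\text{ for }i\in[0:n]\},\qquad B(z)=\prod_{i=0}^{n-1}\frac{z-x_i}{1-x_iz},\qquad S=\sum_{i=0}^{n-1}(1-x_i),
\]
and $L=2N\log N$. In this section, $o(1)$ refers to $N\to\infty$ and is uniform in everything except $m$. The maximum principle gives
\begin{equation}\label{eq schwarz}
|h(z)|\le\|h\|\,|B(z)|\qquad\text{for }h\in\Z,\ |z|\le1.
\end{equation}
Since $1-\big|\frac{z-x}{1-xz}\big|^2=\frac{(1-x^2)(1-|z|^2)}{|1-xz|^2}$, every Blaschke product with zeros in $[0,1)$ has the property that
\begin{equation}\label{eq monotone}
\theta\mapsto|B(\rho e^{\pm\ii\theta})|\quad\text{is non-decreasing on $[0,\pi]$ for }0<\rho<1.
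\end{equation}

\subsection{Coefficients of minimum norm interpolants}

Let $V$ be the space of sequences $g(k)=\sum_{i=0}^nc_ix_i^k$, $k\in\N_0$, with $c_i\in\R$. It is invariant under the shift $g\mapsto g(\cdot+1)$, and $\sum_kh_kg(k)=\sum_ic_ih(x_i)=0$ for $h\in\Z$. For $d\ge n$, the number
\[
\Lambda_d=\sup\big\{\|g\|_\infty:g\in V,\ |g(k)|\le1\text{ for }k\in[0:d]\big\}\ge1
\]
is finite, because Vandermonde matrices are invertible. The dual of our linear program maximizes $\sum_ic_if(x_i)=\sum_ka_kg(k)$ subject to $|g(k)|\le1$ on $[0:d]$. By strong duality, a maximizer $g\in V$ satisfies
\begin{equation}\label{eq dual}
\|g\|_\infty\le\Lambda_d,\qquad \|b\|_1=\sum_ka_kg(k),\qquad b_kg(k)=|b_k|\quad\text{for all }k\text{ and }b\in\M_d.
\end{equation}

\begin{lemma}\label{lemma coefficients}
We have $S\ge N/2-1$. For $d\ge n$ and $b\in\M_d$,
\[
\|a-b\|_1\le\frac{1+\Lambda_d}{1-4e^{-0.16\,S}}\,\tau(S/4).
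\]
In particular, $\|a-b\|_1\le6\tau(S/4)\le6\tau(N/10)$ if $\Lambda_d\le2$.
\end{lemma}

\begin{proof}
First, $S\ge N\sum_{i<n}(1-x_i)(x_{i+1}-x_i)\ge N(1-x_0)^2/2\ge N/2-1\ge14$, so $4e^{-0.16S}<1/2$.

Let $h=f-P_b\in\Z$ and $s=\lceil S/4\rceil\le d$. On $|z|=1/2$, the $i$-th factor of $B$ has modulus at most $1-\frac{1-x_i}{2+x_i}\le e^{-(1-x_i)/3}$. By \eqref{eq schwarz} and Cauchy's estimates,
\[
\sum_{k<s}|h_k|\le2^se^{-S/3}\|h\|\le2e^{-0.16\,S}\|h\|.
\]
The triangle inequality and \eqref{eq dual} give
\[
\sum_{k<s}|a_k|-\sum_{k<s}|h_k|+\sum_{k\ge s}|h_k|-\tau(s)\ \le\ \|b\|_1\ \le\ \sum_{k<s}|a_k|+\Lambda_d\,\tau(s).
\]
Hence $\|h\|-2\sum_{k<s}|h_k|\le(1+\Lambda_d)\tau(s)$, and the claim follows.
\end{proof}

Next, we determine when $\Lambda_d$ is close to $1$. The generating function of $g\in V$ satisfies
\begin{equation}\label{eq generating}
G(z):=\sum_{i=0}^n\frac{c_i}{z-x_i}=\sum_{k\ge0}\frac{g(k)}{z^{k+1}},\qquad|G(z)|\le\frac{\|g\|_\infty}{|z|-1}\qquad\text{for }|z|>1.
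\end{equation}
For $r\ge1$, the function $(z-1)^rG(z)$ has no pole at $1$. Thus
\begin{equation}\label{eq residue}
\Delta^rg(k)=\frac1{2\pi\ii}\oint(z-1)^rG(z)\,z^k\dd z
\end{equation}
along any contour which winds once around $x_0,\dots,x_{n-1}$. We describe contours in the coordinate $w=\frac{1-z}{1+z}$, which maps the unit disk to the right half-plane. With $w_i=\frac{1-x_i}{1+x_i}$ and $\Phi(w)=\log\big|\frac{1+w}{1-w}\big|$, we have
\[
-\log|z|=\Phi(w),\qquad-\log|B(z)|=\sum_{i<n}\Phi(w/w_i),\qquad D=\sum_{i<n}\frac1{w_i}.
\]
For $v>0$ and $\Re w\ge0$, a direct computation shows that
\begin{equation}\label{eq phi}
\frac{2v\Re w}{v^2+|w|^2}=\tanh\Phi(w/v)\ \le\ \Phi(w/v)\ \le\ \sinh\Phi(w/v)=\frac{2v\Re w}{|v^2-w^2|}.
\end{equation}

\begin{lemma}[Sufficient degree]\label{lemma degree}
Let $0<\gamma\le1$, $d\ge(1+\gamma)D$ and $\delta=w_{n-1}\ge1/D$. Then
\[
\sum_{k\ge d}|\Delta g(k)|\le\eta\,\|g\|_\infty\quad\text{for all }g\in V,\qquad\text{where }\eta=C\gamma^{-2}e^{-c\gamma^2\delta d}.
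\]
Consequently, $\Lambda_d\le1/(1-\eta)$ if $\eta<1$.
\end{lemma}

\begin{proof}
Set $\sigma=\gamma\delta/4$ and $\rho=e^{\gamma/(16D)}$, so that $\log\rho\le\sigma/4$. We substitute $z=\rho\tilde z$ and mark by a tilde the objects associated with $\tilde z$ and the points $x_i/\rho$, $i<n$. Note that $w_i\le\tilde w_i\le1$. On $|z|=\rho$ we have $|\rho^2-z|=\rho|z-1|$. By \eqref{eq generating} and the maximum principle for $(z-1)G(z)\tilde B(\tilde z)/(\rho^2-z)$,
\begin{equation}\label{eq G bound}
|(z-1)G(z)|\le\frac{16D}{\gamma}\,\|g\|_\infty\,\frac{|\rho^2-z|}{|\tilde B(\tilde z)|}\qquad\text{for }|\tilde z|\le1.
\end{equation}

{\bf Step 1. The contour.} Let $\Gamma$ be the closed curve in the $\tilde z$-plane which consists of
\begin{itemize}
\item the arc $|\tilde w|=\sigma$, $|\arg\tilde w|\le\pi/4$,
\item the two curves $\arg\tilde w=\pm\pi/4$, $\sigma\le|\tilde w|\le1$, which end at $\tilde z=\mp\ii\tan(\pi/8)$, and
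\item the left half of the circle $|\tilde z|=\tan(\pi/8)$.
\end{itemize}
It winds once around each $x_i/\rho$, $i<n$. We claim that $|\tilde B(\tilde z)|\ge|\tilde z|^{D'}$ on $\Gamma$, where $D'=(1+\gamma/2)D$. On the arc, \eqref{eq phi} gives
\[
\frac{\Phi(\tilde w/v)}{\Phi(\tilde w)}\le\frac{v(1+\sigma^2)}{v^2-\sigma^2}\le\frac1v\cdot\frac{1+\gamma^2/16}{1-\gamma^2/16}\le\frac{1+\gamma/2}{v}\qquad\text{for }v\in[\delta,1],
\]
and we sum over $v=\tilde w_i$. The non-negative function $F(\lambda)=\Phi(\lambda e^{\ii\pi/4})$ has $F(0)=0$ and $F'(\lambda)=\sqrt2\,\frac{1-\lambda^2}{1+\lambda^4}$. It is concave on $[0,1]$ and decreasing afterwards, so $F(\lambda)/\lambda$ decreases. Hence $\Phi(\tilde w/v)\le\Phi(\tilde w)/v$ on the two curves. On the half circle, the claim now follows from \eqref{eq monotone}.

{\bf Step 2. The integral.} Let $t=-\log|\tilde z|$. On the half circle, $t=\log\cot(\pi/8)\in(0.8,0.9)$. On the rest of $\Gamma$, we have $|\tilde w|/\sqrt2\le t\le1$ and $|1-\tilde z|\le2|\tilde w|$. Thus, on all of $\Gamma$,
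\[
t\ge\sigma/\sqrt2,\qquad|z|\le e^{-t/2},\qquad|\rho^2-z|\le Ct,\qquad\sum_{k\ge d}|z|^k\le C|z|^d/t.
\]
Treating the three parts separately, we also see that $\int_\Gamma e^{-\lambda t}|\mathrm d\tilde z|\le C/\lambda$ for all $\lambda>0$. Since $\rho^{D'}\le C$ and $d-D'\ge\gamma d/4$, equations \eqref{eq residue} and \eqref{eq G bound} yield
\[
\sum_{k\ge d}|\Delta g(k)|\le\frac{CD}\gamma\|g\|_\infty\int_\Gamma e^{-t\gamma d/8}\,|\mathrm d\tilde z|\le\frac{CD}{\gamma}\|g\|_\infty\,\frac{e^{-c\sigma\gamma d}}{\gamma d}.
\]
This proves the first assertion. The second follows from $\|g\|_\infty\le\max_{k\le d}|g(k)|+\eta\|g\|_\infty$.
\end{proof}

\subsection{Geometry of the error}\label{section geometry}

The results of this subsection hold for all $h\in\Z$ and do not use minimality. For $x\in[0,1)$, let $H_x(\xi)=\log\frac{1-x\xi}{|x-\xi|}$. This function is non-negative on $[0,1]$, increases for $\xi<x$ and decreases for $\xi>x$. Moreover,
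\begin{equation}\label{eq green}
-\log|B(x)|=\sum_{i=0}^nH_x(x_i),\qquad\int_0^1H_x(\xi)\dd\xi=U(x).
\end{equation}

\begin{lemma}[Interior decay]\label{lemma interior}
For $x\in[0,1]$,
\[
|B(x)|\le e\,\big(1+4N(1-x)\big)\,e^{-NU(x)}\le11\,Ne^{-NU(x)}.
\]
If $1-x\ge1/N$, then $|B(x)|\le CN^{-2}$.
\end{lemma}

\begin{proof}
We may assume that $x<1$ and $x\in[x_{j-1},x_j]$. Compare $H_x(x_i)$ with the integral over $[x_{i-1},x_i]$ for $i<j$, and over $[x_i,x_{i+1}]$ for $j\le i<n$. This gives
\[
-\log|B(x)|\ge NU(x)-N\int_{x_{j-1}}^{x_j}H_x(\xi)\dd\xi.
\]
Now $H_x(\xi)\le\log\big(1+\frac{2(1-x)}{|x-\xi|}\big)$. Among intervals of length at most $1/N$, the integral of this bound is largest on $|\xi-x|\le1/(2N)$. With $t=N(1-x)$, the subtracted term is therefore at most $\int_0^1\log(1+4t/v)\dd v\le1+\log(1+4t)$. This proves the first claim.

If $1\le t\le N/e$, then $NU(x)\ge2t\log(N/t)$, so $e^{-NU(x)}\le(t/N)^2e^{-2(t-1)}$. If $t\ge N/e$, then $U(x)\ge1/e$. In both cases $|B(x)|\le CN^{-2}$.
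\end{proof}

Near $z=1$, we compare $B$ with a power of $z$ whose exponent depends on the scale. Define
\[
\kappa(y)=\sum_{i<n}\kappa_{w_i}(y),\qquad\kappa_v(y)=\frac{v(1+y^2)}{v^2+y^2}=v+\frac{v(1-v^2)}{v^2+y^2}\qquad(0<v\le1,\ y\ge0).
\]
These functions are non-increasing in $y$, and $\kappa(0)=D$. The next lemma does not use the spacing of the points.

\begin{lemma}\label{lemma circles}
Let $|w|=y\le1/4$ and $\Re w\ge0$. Then $|B(z)|\le|z|^{\kappa(2y)}$. If in addition $\Re w\le y/2$, then $|B(z)|\ge|z|^{\kappa(y/2)}$.
\end{lemma}

\begin{proof}
We may assume that $\Re w>0$ and $B(z)\neq0$. For $v=w_i$, let $\mu=\Phi(w/v)/\Phi(w)$. We must show that $\mu\ge\kappa_v(2y)$ and, in the second case, $\mu\le\kappa_v(y/2)$. In that case $\Re(w^2)\le-y^2/2$, so $|v^2-w^2|\ge v^2+y^2/2$.

If $v\ge y^2$, then $\Phi(w/v)\ge\Phi(w)$ by the first identity in \eqref{eq phi}. Since $\tanh(t)/t$ decreases and $\sinh(t)/t$ increases,
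\[
\kappa_v(y)=\frac{\tanh\Phi(w/v)}{\tanh\Phi(w)}\le\mu\le\frac{\sinh\Phi(w/v)}{\sinh\Phi(w)}=v\left|1+\frac{1-v^2}{v^2-w^2}\right|.
\]
Both bounds follow. If $v<y^2$, then \eqref{eq phi} gives, respectively,
\[
\mu\ge\frac{v(1-y^2)}{v^2+y^2}\ge\frac{15v}{17y^2}\ge\kappa_v(2y),\qquad\mu\le\frac{2v(1+y^2)}{y^2}\le\frac{16v}{5y^2}\le\kappa_v(y/2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lemma growth}
If $2/N\le y\le1/4$, then
\[
\kappa(y)-\kappa(2y)\ge\frac N{40},\qquad2N\log\frac1y-6N\le\kappa(y)\le\frac{2S}{y^2}.
\]
\end{lemma}

\begin{proof}
The condition $w\in[y,2y]$ describes a subinterval of $[0,1)$ of length at least $y$. It contains at least $Ny-1\ge Ny/2$ data points. Each of them contributes
\[
\kappa_v(y)-\kappa_v(2y)=\frac{3y^2v(1-v^2)}{(v^2+y^2)(v^2+4y^2)}\ge\frac9{160\,y},
\]
which proves the first estimate. The upper bound for $\kappa$ follows from $w_i\le1-x_i$.

For the lower bound, we use $\kappa_w(y)\ge w/(w^2+y^2)$. As a function of $x=\frac{1-w}{1+w}$, the right side increases as long as $w\ge y$, and it is at most $1/(2y)$. Comparing the sum with an integral and using $(1+w)^{-2}\ge1-2w$, we obtain
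\[
\kappa(y)\ge N\int_y^1\frac{w}{w^2+y^2}\,\frac{2\dd w}{(1+w)^2}-\frac1{2y}\ge N\left(\log\frac1{2y^2}-4\right)-\frac N4.\qedhere
\]
\end{proof}

From now on, let
\[
r=\big\lceil\sqrt{\log N}\,\big\rceil,\qquad R=e^{9r},
\]
and call $y$ \emph{admissible} if $R^2/N\le y\le N^{-1/2}$. In Lemmas \ref{lemma filter}, \ref{lemma layer}, \ref{lemma bernstein} and \ref{lemma tail}, we assume that
\begin{equation}\label{eq standing}
N\text{ exceeds a suitable absolute constant and }S\le N^2.
\end{equation}
Larger values of $S$ will be handled by Lemma \ref{lemma coefficients}. Under \eqref{eq standing}, Lemma \ref{lemma growth} gives $\kappa(y)\le N^4$ for all $y\ge2/N$.

\begin{lemma}[Smoothing]\label{lemma filter}
For admissible $y$, there is a polynomial $\phi$ with non-negative coefficients such that $\phi(1)=1$,
\[
\deg\phi\le\frac Ry\le\frac N{40}\le\kappa(2y)-\kappa(4y),\qquad\text{and}\qquad\sum_{l\le\kappa(2y)}|(\phi h)_l|\le N^{-3}\|h\|\quad\text{for all }h\in\Z.
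\]
\end{lemma}

\begin{proof}
Take the Jackson type kernel $\phi(z)=\big(\frac1\nu\sum_{j=0}^{\nu-1}z^j\big)^r$ with $\nu=\lceil2e^{8r}/y\rceil$. Its degree is at most $2re^{8r}/y\le R/y\le N/R$, and Lemma \ref{lemma growth} completes the first chain of inequalities.

The domain $\{|z|<1,\ |w|>y\}$ contains $z=0$. On its boundary, $|z|\ge3/5$ and $|1-z|=2|w|/|1+w|\ge y$, so $|\phi(z)|\le(2/(\nu y))^r\le e^{-8r^2}\le N^{-8}$. For $l\le\kappa(2y)$, we also have $|h(z)z^{-l}|\le\|h\|$ on this boundary, by \eqref{eq schwarz} and Lemma \ref{lemma circles}. Cauchy's formula gives $|(\phi h)_l|\le CN^{-8}\|h\|$, and there are at most $N^4+1$ such indices.
\end{proof}

\begin{lemma}[Boundary layer]\label{lemma layer}
Let $y$ be admissible and $q=\kappa(4y)$. For $h\in\Z$ and $x\in[0,1]$,
\[
|h(x)|\le\frac{x^q}2\sum_{k\ge q}|h_k|+CN^{-2}\|h\|.
\]
\end{lemma}

\begin{proof}
By \eqref{eq schwarz} and Lemma \ref{lemma interior}, we may assume that $1-x\le1/N$. Let $Q=\kappa(2y)$ and take $\phi$ from Lemma \ref{lemma filter}. The coefficients of $\phi h$ sum to zero because $h(1)=0$. Hence
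\[
|\phi(x)h(x)|=\Big|\sum_l(\phi h)_l\Big(x^l-\frac{x^Q}2\Big)\Big|\le N^{-3}\|h\|+\frac{x^Q}2\sum_{l>Q}|(\phi h)_l|.
\]
Since $\|\phi\|=1$ and $\deg\phi\le Q-q$, the last sum is at most $\sum_{k\ge q}|h_k|$. It remains to divide by $\phi(x)\ge x^{\deg\phi}\ge\max\{x^{Q-q},1/2\}$.
\end{proof}

\begin{corollary}\label{corollary L1}
For all data as in \eqref{eq mesh} and $h\in\Z$, we have $\|h\|_{L^1(0,1)}\le(1+o(1))\,\|h\|/(2L)$.
\end{corollary}

\begin{proof}
Discard points other than $1$ for as long as \eqref{eq mesh} remains true. The remaining points satisfy $x_{i+1}-x_{i-1}>1/N$ for $i\in[0:n-1]$, so $S\le n\le2N$ and \eqref{eq standing} holds for large $N$. Integrate the estimate of Lemma \ref{lemma layer} with $y=R^2/N$, for which $q\ge(1-o(1))L$ by Lemma \ref{lemma growth}.
\end{proof}

\subsection{High order coefficients}

Lemma \ref{lemma coefficients} controls the error by the coefficients of $f$ beyond $N/10$. For estimate (4), we must move this cutoff to $(1-o(1))L$. We first show that sequences in $V$ vary slowly at large indices.

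\begin{lemma}\label{lemma bernstein}
If $y$ is admissible and $g\in V$, then $|\Delta g(l)|\le Ry\,\|g\|_\infty$ for all integers $l\ge\kappa(y/4)$.
\end{lemma}

\begin{proof}
Let $k=\lceil\kappa(y/4)\rceil\le2N^4$ and $\alpha=1/k$.

{\bf Step 1. A tangent disk.} Substitute $z=(1+\alpha)\tilde z-\alpha$. In this proof, a tilde marks the objects associated with $\tilde z$ and the points $\tilde x_i=(x_i+\alpha)/(1+\alpha)\in[0,1)$, $i<n$. On $|\tilde z|=1$, we have $|z|\le3$ and $|z|^2-1=\frac\alpha{1+\alpha}|1-z|^2$. By \eqref{eq generating} and the maximum principle,
\begin{equation}\label{eq tangent}
|(1-z)^2G(z)\tilde B(\tilde z)|\le8k\,\|g\|_\infty\qquad\text{for }|\tilde z|\le1.
\end{equation}
Since $\tilde w_i\le w_i\le(1+2\alpha)\tilde w_i$ and $v\mapsto v\,\kappa_v(y/2)$ increases, Lemma \ref{lemma growth} gives
\[
\tilde\kappa(y/2)\le(1+2\alpha)\,\kappa(y/2)\le\kappa(y/2)+2\le k-N/50.
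\]

{\bf Step 2. Differences of order $r$.} Let $\Gamma_1$ be the part of the unit circle $|\tilde z|=1$ on which $|\tilde w|\le y$, continued at both ends by the arcs $|\tilde w|=y$, $0\le\Re\tilde w\le y/2$. Join the two conjugate endpoints of $\Gamma_1$ by the circular arc $\Gamma_2$ which is centered at $\tilde z=0$ and crosses the negative axis. The resulting contour winds once around $[0,1)$.

On this contour, $|\tilde B(\tilde z)|\ge|\tilde z|^{\tilde\kappa(y/2)}$ by Lemma \ref{lemma circles} and \eqref{eq monotone}. Also $|\tilde z|\ge3/5$, so $|z|\le|\tilde z|+2\alpha\le(1+4\alpha)|\tilde z|$. Therefore
\[
|z|^k/|\tilde B(\tilde z)|\le e^4\,|\tilde z|^{N/50}.
\]
On $\Gamma_1$ we have $|1-z|\le4y$. On $\Gamma_2$ we have $|1-z|\le4$ and, by \eqref{eq phi}, $|\tilde z|\le e^{-y/2}$, so that $|\tilde z|^{N/50}\le e^{-R^2/100}\le N^{-r}\le y^{r-2}$. From \eqref{eq residue} and \eqref{eq tangent}, we conclude that
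\[
|\Delta^rg(k)|\le Ck\,(4y)^{r-2}\|g\|_\infty\le N^7(4y)^r\|g\|_\infty=\omega^r\|g\|_\infty,\qquad\omega:=4yN^{7/r}\le4ye^{7r}.
\]
By shift invariance, the same bound holds for $|\Delta^rg(l)|$ with $l\ge k$.

{\bf Step 3. First differences.} We finish with an inequality of Landau--Kolmogorov type. The function $(1+\omega-z)^{-1}$ has norm $1/\omega$ in $A$. Thus $u=\frac{1-z}{1+\omega-z}=1-\frac{\omega}{1+\omega-z}$ satisfies $\|u\|\le2$. From $(1-z)(1-u)=\omega u$, we get
\[
1-z=\omega\,(u+u^2+\dots+u^{r-1})+\frac{(1-z)^r}{(1+\omega-z)^{r-1}}.
\]
Substitute for $z$ the shift operator, which is a contraction on the bounded sequences indexed by $l\ge k$. This yields
\[
\sup_{l\ge k}|\Delta g(l)|\le(2^r\omega+\omega^{1-r}\omega^r)\|g\|_\infty\le2^{r+3}e^{7r}y\,\|g\|_\infty\le Ry\,\|g\|_\infty.\qedhere
\]
\end{proof}

Lemmas \ref{lemma filter} and \ref{lemma bernstein} are governed by the same function $\kappa$. Smoothing at scale $y$ nearly annihilates the error at indices somewhat below $\kappa(y)$, and it nearly preserves the dual solution at indices somewhat above. We use this to bound the mass of $b$ above the transition by its mass within the transition and the tail of $a$.

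\begin{lemma}[Localization]\label{lemma tail}
Let $J=\lceil(\log N)^{1/4}\rceil$, $y_j=R^{2+3(J-j)}/N$ and $q_j=\kappa(4y_j)$ for $j\in[0:J]$. Then all $y_j$ are admissible and $q_J\ge q_0\ge(1-o(1))L$. If $\Lambda_d\le2$ and $b\in\M_d$, then
\[
\sum_{k\ge q_J}|b_k|\le(\Lambda_d+o(1))\,\tau(q_0)+C\,(3/4)^J\,\|a-b\|_1.
\]
\end{lemma}

\begin{proof}
The first assertions follow from $\log(Ny_0)\le C(\log N)^{3/4}$ and Lemma \ref{lemma growth}. Write
\[
h=f-P_b,\qquad T_j=\sum_{k\ge q_j}|b_k|,\qquad E=\tau(q_0)+N^{-3}\|h\|,\qquad\beta=32/R,
\]
and take $g$ from \eqref{eq dual}. Fix $j<J$. Let $\phi$ be the polynomial of Lemma \ref{lemma filter} for $y_j$, let $Q=\kappa(2y_j)$, and define
\[
g^*(k)=\sum_{l\,:\,k+l>Q}\phi_l\,g(k+l).
\]
Since $\phi h\in\Z$ is orthogonal to $g$,
\[
\Big|\sum_kh_k\,g^*(k)\Big|=\Big|\sum_{l>Q}(\phi h)_l\,g(l)\Big|=\Big|\sum_{l\le Q}(\phi h)_l\,g(l)\Big|\le\Lambda_dN^{-3}\|h\|.
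\]
We have $|g^*|\le\Lambda_d$, and $g^*(k)=0$ for $k<q_j$ because $\deg\phi\le Q-q_j$. Consequently, $\sum_kb_k\,g^*(k)\le\Lambda_dE$.

For $k\ge q_{j+1}>Q$, the value $g^*(k)$ is an average of $g(k),\dots,g(k+\deg\phi)$. Lemma \ref{lemma bernstein} with the admissible scale $16y_{j+1}$ gives
\[
|g^*(k)-g(k)|\le\frac R{y_j}\cdot16Ry_{j+1}\Lambda_d\le\beta.
\]
By \eqref{eq dual}, we thus have $b_k\,g^*(k)\ge(1-\beta)|b_k|$ for these $k$. It follows that
\[
(1-\beta)\,T_{j+1}-\Lambda_d\,(T_j-T_{j+1})\le\Lambda_dE.
\]
With $T_*=\Lambda_dE/(1-\beta)$, this reads $T_{j+1}-T_*\le\frac{\Lambda_d}{1-\beta+\Lambda_d}(T_j-T_*)$. The factor lies in $(0,3/4]$, so $T_J\le T_*+(3/4)^JT_0$. The lemma follows since $T_0\le\tau(q_0)+\|h\|$ and $N^{-3}\le(3/4)^J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main theorem} for data in {$[0,1]$}]
Apply Lemma \ref{lemma degree} with $\gamma=1$. Since $\delta\ge1/D$, it gives $\Lambda_d\le1+Ce^{-cd/D}\le2$ for $d\ge C_0D$. For equidistant points and $d\ge(2+\eps)n\log n$, take instead $\gamma=\min\{1,\eps/4\}$. Then $d\ge(1+\gamma)D$ for large $n$ and $\delta d\ge\log n$, so $\Lambda_d\to1$ uniformly in $d$. It therefore suffices to assume $\Lambda_d\le2$, and to prove (3) and (4) with the factor $\frac{1+\Lambda_d}2+o(1)$ in place of $1+\eps$.

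Let $h=f-P_b$. Estimate (1) is part of Lemma \ref{lemma coefficients}, and (2) follows from (1), \eqref{eq schwarz} and Lemma \ref{lemma interior}. Lemma \ref{lemma coefficients} also gives
\begin{equation}\label{eq refined}
\|h\|\le(1+\Lambda_d+o(1))\,\tau(N/10),
\end{equation}
which implies (3) by Corollary \ref{corollary L1}.

For (4), we may assume that $M_m<\infty$. Note that $\tau(s)\le M_m/(s-m)^m$ for $s>m$. If $S>N^2$, then $\|h\|\le6\tau(N^2/4)\le o(1)\,M_mL^{-m}$ and we are done. Otherwise, Lemma \ref{lemma layer} with $y=y_J$ and Lemma \ref{lemma tail} yield
\[
\|h\|_{L^\infty(0,1)}\le\Big(\frac{1+\Lambda_d}2+o(1)\Big)\tau(q_0)+C\big((3/4)^J+N^{-2}\big)\|h\|.
\]
Here $\tau(q_0)\le(1+o(1))M_mL^{-m}$. By (1), $\|h\|\le6M_m(N/10-m)^{-m}$. Since $(3/4)^J$ decays faster than every power of $1/\log N$, the last term is at most $o(1)\,M_mL^{-m}$.
\end{proof}

\subsection{Balanced and unbalanced data}

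As in \cite[Section 2.3]{WW}, we separate even and odd parts.

\begin{proof}[Proof of Theorem \ref{main theorem} for balanced data]
Write $f(x)=F_0(x^2)+xF_1(x^2)$ and decompose $P_b$ in the same way. Both the constraints and the $\ell^1$-norm split. Hence $b\in\M_d$ if and only if its even coefficients solve the problem for $F_0$ on $\{x^2:x\in\X\}$ and its odd coefficients solve the problem for $F_1$ on $\{x^2:0\ne x\in\X\}$. The degrees of the two problems are at least $d/3$. Both datasets satisfy \eqref{eq mesh} with $N/2$ in place of $N$, and squaring the points does not increase $D$. After enlarging $C_0$, $C_\eps$ and $N_0$, the previous proof applies to both problems.

Adding the two coefficient estimates gives (1). In the same way, \eqref{eq refined} gives $\|h\|\le(2+\eps)\tau(N/10)$ for $h=f-P_b$ under the hypotheses of (3). Both $h(z)$ and $h(-z)$ vanish on $\X\cap[0,1]$, which satisfies \eqref{eq mesh}. Thus (2) and (3) follow from Lemma \ref{lemma interior} and Corollary \ref{corollary L1} as before. Finally, $M_m(F_0)+M_m(F_1)\le2^{-m}M_m(f)$, while replacing $N$ by $N/2$ multiplies $L$ by $1/2+o(1)$. Adding the two uniform estimates proves (4).
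\end{proof}

If an explicit degree is not required, most of the theorem does not need symmetry either.

\begin{corollary}[Unbalanced data]
Let $\X\subset[-1,1]$ be a finite set with $\pm1\in\X$ and spacing at most $1/N$, where $N\ge30$. There is $d_0=d_0(\X,\eps)$ such that (1), (2) and, if $N\ge N_0$, also (3) hold for $(f-P_b)(\pm x)$ whenever $f\in A$, $d\ge d_0$ and $b\in\M_d$. In particular, $\|f-P_b\|_{L^\infty(-1,1)}\le6M_m(N/10-m)^{-m}$ if $N>10m$.
\end{corollary}

\begin{proof}
Define $V$ and $\Lambda_d$ using all points of $\X$. On the compact unit sphere of $(V,\|\cdot\|_\infty)$, the continuous functions $g\mapsto\max_{k\le d}|g(k)|$ increase to $1$. By Dini's theorem, $\Lambda_d\to1$. The proof of Lemma \ref{lemma coefficients} uses only duality and the vanishing of $h=f-P_b$ on $\X\cap[0,1]$, so (1) and \eqref{eq refined} hold for large $d$. Now apply Lemma \ref{lemma interior} and Corollary \ref{corollary L1} to $h(\pm z)$ and the datasets $(\pm\X)\cap[0,1]$.
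\end{proof}

\section{Optimality}\label{section optimality}

The lower bounds in this section use only equidistant points and targets with non-negative coefficients. They therefore also determine the optimal rates in the original setting of \cite{WW}.

\begin{theorem}\label{theorem optimality}
Let $0<\eps<1$, $m\ge1$ and $x_i=i/n$, where $n$ is sufficiently large in terms of $\eps$ and $m$.
\begin{enumerate}
\item There is a polynomial $f$ with non-negative coefficients and a polynomial $P_b\ne f$, with $b\in\M_d$ for all large $d$, such that
\[
\|f-P_b\|_{L^1(0,1)}\ge(1-\eps)\frac{f(1)}{2n\log n},\qquad\|f-P_b\|_{L^\infty(0,1)}\ge(1-\eps)\frac{f^{(m)}(1)}{(2n\log n)^m}.
\]
\item For every midpoint $x=(j+1/2)/n\in(0,1)$, there is a polynomial $f$ with non-negative coefficients and $f(1)=1$, and a vector $b\in\M_d$ for all large $d$, such that
\[
|f(x)-P_b(x)|\ge n^{-5}e^{-nU(x)}.
\]
\item If $n\le d\le(2-\eps)n\log n$, there is a monomial $f(x)=x^k$ such that $\|b\|_1\ge\exp(cn^{\eps/2})$ for all $b\in\F_d$.
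\end{enumerate}
\end{theorem}

Thus the constants in estimates (3) and (4) of Theorem \ref{main theorem} and the exponent in estimate (2) are optimal, and estimate (1) fails below the stated degree threshold.

\begin{proof}
For a polynomial $p$, let $p=p_+-p_-$ be the decomposition by the signs of its coefficients. We use the observation of \cite[Lemma 2.3]{WW} that interpolants with non-negative coefficients are minimizers, since $\|b\|_1\ge P_b(1)=f(1)$ for all $b\in\F_d$.

{\bf Step 1. The constants.} Fix $\gamma\in(0,1)$, and let $d_1=\lceil(1+\gamma)D\rceil$ and $d_2=\lceil d_1/\gamma^2\rceil$. By Lemma \ref{lemma degree}, $\Lambda_{d_1}\to1$ as $n\to\infty$. By \eqref{eq dual}, some polynomial $p$ of degree at most $d_1$ interpolates $x^{d_2}$ and has $\|p\|\le1+o(1)$. Since $p(1)=1$, we find that $p_-(1)=o(1)$ and $1\le p_+(1)\le1+o(1)$. Set
\[
f=p_+,\qquad P_b=p_-+x^{d_2}.
\]
Then $b\in\M_d$ for $d\ge d_2$, and $f(x)-P_b(x)\ge x^{d_1}-x^{d_2}-o(1)$ uniformly on $[0,1]$. At $x=1-t/d_1$, this lower bound tends to $e^{-t}-e^{-t/\gamma^2}$. Fatou's lemma and the choice $t=\gamma$ give, respectively,
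\[
\liminf_{n\to\infty}d_1\|f-P_b\|_{L^1(0,1)}\ge1-\gamma^2,\qquad\liminf_{n\to\infty}\|f-P_b\|_{L^\infty(0,1)}\ge e^{-\gamma}-e^{-1/\gamma}.
\]
Moreover, $f(1)\to1$, $f^{(m)}(1)\le d_1^mf(1)$ and $d_1\sim(1+\gamma)\,2n\log n$. The first claim follows for small $\gamma$.

{\bf Step 2. The exponent.} In \eqref{eq green}, compare $H_x(x_i)$ with the integral over $[x_i,x_{i+1}]$ for $i<j$, and over $[x_{i-1},x_i]$ for $i>j+1$. The two remaining terms are at most $\log(2n)$ each, so $|B(x)|\ge e^{-nU(x)}/(4n^2)$.

Since $|B'|\le D$ on the unit circle, the Cauchy--Schwarz inequality and Parseval's identity give $\|B\|\le1+2D\le3D$. Up to sign, $(1-z)B(z)$ is the product of $\prod_{i\le n}(z-x_i)$ and $\prod_{i<n}(1-x_iz)^{-1}\in A$. Truncating the power series of the second factor, we obtain a polynomial $h\in\Z$ with $\|h\|\le7D$ and $|h(x)|\ge(1-x)|B(x)|/2$. As $h(1)=0$, we have $h_\pm(1)=\|h\|/2$. The polynomials $f=2h_+/\|h\|$ and $P_b=2h_-/\|h\|$ then satisfy
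\[
|f(x)-P_b(x)|\ge\frac{(1-x)|B(x)|}{7D}\ge\frac{e^{-nU(x)}}{56\,n^3D}\ge n^{-5}e^{-nU(x)}.
\]

{\bf Step 3. The degree.} Let $P$ have degree at most $d$, with $P(1)=1$ and $P(x_i)=0$ for $i<n$. Define $y$ by $2y=e^{-3}n^{-1+\eps/2}$, so that $\kappa(2y)\ge d$ by Lemma \ref{lemma growth}. As a function of $w$, the quotient $P(z)/z^d$ is holomorphic on $|w|\le y$. On the boundary circle it is bounded by $\|P\|$. For $\Re w\le0$, this holds because $|z|\ge1$. For $\Re w\ge0$, it follows from $|P|\le\|P\||B|$ and Lemma \ref{lemma circles}.

The quotient equals $1$ at $w=0$. Since $w_i\le1-x_i$, it has at least $\lfloor ny/2\rfloor$ zeros in $|w|\le y/2$. Jensen's formula gives $\|P\|\ge2^{\lfloor ny/2\rfloor}$. Finally, the values of $x^k$ at the data points tend to $(0,\dots,0,1)$ as $k\to\infty$. The least coefficient norm of an interpolant of degree at most $d$ is a norm of the data vector, hence continuous. This proves the third claim for large $k$.
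\end{proof}

In Steps 1 and 2, the polynomials $f$ and $P_b$ both have non-negative coefficients and produce the same data. In Step 1, for fixed $\gamma$, both also have $m$-th derivative $O((n\log n)^m)$ at $1$. Any reconstruction from the data errs by at least half their distance on one of them. Hence no other method can improve on the worst-case orders $(n\log n)^{-1}$ and $(n\log n)^{-m}$, or on the exponent $U$, for equidistant samples.

\end{document}
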